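\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Psym}{P_{\mathrm{sym}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Leading Constant of Quantum Information Leakage\\ for Equality at Fixed Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading term of the Holevo information that a quantum protocol for $n$-bit equality must leak in the simultaneous message passing (SMP) model, when the two senders share neither randomness nor entanglement. For every fixed error $\epsilon\in(0,1/2)$ it is $(\mu(\epsilon)+o(1))\log n$, where $\mu(\epsilon)$ is the least mean photon number in an explicit interference problem that does not involve $n$. The lower bound covers mixed messages of any dimension. It is attained by optical fingerprints with optimized photon statistics, given noiseless links and an unrestricted referee. We also show that $\mu(\epsilon)=\log\frac1\epsilon+\frac12\log\log\frac1\epsilon+O(1)$ as $\epsilon\to0$, and that $\mu(\frac12-t)=4t+O(t^2)$ as $t\to 0$. The proof turns an arbitrary protocol into one whose messages are functions of many independent variables, each of small influence. The degree in their Efron--Stein expansion then serves as a photon number.
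\end{abstract}

\section{Introduction}

Alice and Bob hold $n$-bit strings, and a referee must tell whether the strings coincide after receiving one message from each. This is the equality problem $EQ_n$ in the simultaneous message passing (SMP) model. Throughout, Alice and Bob share no randomness or entanglement with each other.

Arrazola and Touchette~\cite{AT16} studied how much the referee learns about the inputs. Sharpening Ref.~\cite{CSWY01}, they proved an explicit lower bound of order $\sqrt n$ on the information leakage of classical protocols. They compared it with the $O(\mu\log n)$ bits leaked by the optical version~\cite{AL14} of quantum fingerprinting~\cite{BCWW01}, where $\mu$ is the mean photon number. The quantum side of this comparison is only an upper bound. We ask how far it can be lowered, and hence how large the quantum advantage can be made.

Earlier work leaves this open. Lovitz and L\"utkenhaus~\cite{LL17} reduced the leakage of particular protocols and compared several families numerically. There are lower bounds for optical protocols~\cite{MT20}, sharp qubit counts for equality in the one-way and interactive models~\cite{LMW21}, and exact SMP rates for many instances~\cite{Sur26}. Bounds on qubits do not bound leakage, since a long mixed message can carry little information. The general lower bound on Holevo information recently given by Kam~\cite{Kam27} stays bounded as $n$ grows. Moreover, Gavinsky and Ito~\cite{GI10} constructed fingerprints whose \emph{accessible} information is $O(1)$.

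We prove that, for every fixed error $\epsilon\in(0,1/2)$, the least Holevo leakage of any quantum protocol is
\[
(\mu(\epsilon)+o(1))\log n .
\]
Here $\mu(\epsilon)$ is the least mean photon number with which two independent sources let a referee distinguish identical modes from orthogonal ones (Definition~\ref{def:mu}). Thus ``photon number times $\log n$'' is the optimal cost even among protocols that have nothing to do with light. We are not aware of an earlier determination of this constant at any $\epsilon$. The result is asymptotic, and the proof gives no useful rate of convergence.

\paragraph{Organization} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:photons} defines and estimates $\mu(\epsilon)$ and gives the protocol. Section~\ref{sec:main} states the main theorem and derives it from a series of lemmata. Section~\ref{sec:exp} relates it to experiments. All proofs are in the Appendix.

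\section{Preliminaries}\label{sec:prelim}

We write $\log$ for base $2$, $\ln$ for base $e$, and $[k]=\{1,\dots,k\}$. The von Neumann entropy is $H$, the relative entropy is $D$, and the Hilbert--Schmidt norm is $\|\cdot\|_2$. A \emph{test} is an operator $0\le T\le 1$; it accepts a state $\rho$ with probability $\Tr T\rho$.

\subsection{Quantum Protocols}

A protocol $\Pi$ consists of states $\rho_x$ and $\sigma_y$ on separable Hilbert spaces $A$ and $B$, and a test $M$ on $AB$. It computes $EQ_n$ with error $\epsilon$ if $M$ accepts $\rho_x\otimes\sigma_y$ with probability at least $1-\epsilon$ whenever $x=y$, and at most $\epsilon$ whenever $x\ne y$. Independent resources shared between each sender and the referee are covered by including the referee's shares in $A$ and $B$.

\subsection{Information Leakage}

Following Refs.~\cite{AT16,LL17}, $QIL(\Pi)$ is the maximum of $I(XY;AB)$ over input distributions. Its infimum over protocols with error $\epsilon$ is $QIL(EQ_n,\epsilon)$.

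By subadditivity, with equality on product distributions, $QIL(\Pi)$ is the sum of the capacities $\max I(X;A)$ and $\max I(Y;B)$. In finite dimension, capacity has the form~\cite{SW01}
\begin{equation}\label{eq:radius}
\max I(X;A)=\min_\tau\max_x D(\rho_x\|\tau).
\end{equation}

\subsection{Influences}

Let $f$ be a vector-valued function of a uniformly random $z\in[L]^k$, and let $\E_j$ average over $z_j$. The influence of coordinate $j$ is $\Inf_j f=\E\|f-\E_jf\|^2$. The $\E_j$ are commuting orthogonal projections, and their joint eigenspaces give the Efron--Stein decomposition~\cite[Chapter~8]{OD14}.

\section{Photon Statistics in the SMP Model}\label{sec:photons}

\subsection{Definition of the Constant}

Let $p,q$ be distributions on $\{0,1,2,\dots\}$ with finite means $\bar p,\bar q$. They describe the photon numbers of Alice and Bob. If $N$ photons arrive, a set $I\subseteq[N]$ records which came from Alice. Put
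\[
w_N(I)=\frac{p(|I|)\,q(N-|I|)}{\binom N{|I|}},\qquad
\ket{e_N}=\sum_{I\subseteq[N]}\sqrt{w_N(I)}\,\ket I,
\]
and define the states
\[
\rho_{=}=\bigoplus_{N\ge0}\ket{e_N}\bra{e_N},\qquad
\rho_{\ne}=\bigoplus_{N\ge0}\sum_{I\subseteq[N]}w_N(I)\ket I\bra I .
\]
Thus $\rho_{\ne}$ is $\rho_=$ after the origin of every photon has been measured.

\begin{definition}\label{def:mu}
The pair $(p,q)$ is $\epsilon$-feasible if some test accepts $\rho_=$ with probability at least $1-\epsilon$ and $\rho_{\ne}$ with probability at most $\epsilon$. We let $\mu(\epsilon)$ be the infimum of $\bar p+\bar q$ over $\epsilon$-feasible pairs.
\end{definition}

\subsection{Optical Protocols}

Take nearly orthogonal unit vectors $u_x$, one for each input. Alice sends $\sum_a\sqrt{p(a)}\,\ket{u_x}^{\otimes a}$ and Bob sends $\sum_b\sqrt{q(b)}\,\ket{u_y}^{\otimes b}$. Point masses give the repeated fingerprints of Ref.~\cite{BCWW01}, and Poisson distributions give the coherent states of Ref.~\cite{AL14}.

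\begin{lemma}\label{lem:upper}
The function $\mu$ is finite and right-continuous on $(0,1/2)$. For fixed $\epsilon\in(0,1/2)$,
\[
QIL(EQ_n,\epsilon)\le(\mu(\epsilon)+o(1))\log n .
\]
\end{lemma}

\subsection{Value of the Constant}

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(a)] As $\epsilon\to0$, $\mu(\epsilon)=\log\frac1\epsilon+\frac12\log\log\frac1\epsilon+O(1)$. Point masses attain this estimate.
\item[(b)] For $\epsilon\in[\frac14,\frac12)$, we have $2(1-2\epsilon)\le\mu(\epsilon)\le2\ln\frac1{2\epsilon}$. Poisson distributions attain the upper bound. In particular, $\mu(\frac12-t)=4t+O(t^2)$ as $t\to0$.
\item[(c)] Every $\epsilon$-feasible pair of Poisson distributions has $\bar p+\bar q\ge2\ln\frac1{2\epsilon}$.
\end{enumerate}
\end{theorem}

\section{Information Leakage Lower Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
For every fixed $\epsilon\in(0,1/2)$,
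\[
\lim_{n\to\infty}\frac{QIL(EQ_n,\epsilon)}{\log n}=\mu(\epsilon).
\]
\end{theorem}

\subsection{Sketch of Proof}

We need to find a photon number in a protocol that has no photons. As a guide, replace $u_y$ in an optical protocol by $(u_{y_1}+\dots+u_{y_k})/\sqrt k$. The message becomes a function of $k$ independent inputs. For large $k$ each input has small influence, and the total influence is close to the mean photon number.

We construct such superposed messages for any protocol with leakage $\lambda\log n$. First we show that tests of whether $k$ large groups of messages have a common input have error exponent at most $\lambda\ln k$ per message pair. A better test could be reused at $\log_k n$ scales and would certify too much leakage. So there are large $k$ at which the exponent grows by at most about $\lambda/k$ from $k-1$ groups to $k$.

For each $j\in[k]$, we apply a nearly optimal test to the groups other than $j$. The slow growth forces the $k$ resulting vectors to overlap a single product state. Its factors are the new messages. The $j$th vector does not depend on $y_j$, which bounds the total influence by about $\lambda$. A no-cloning argument shows that no input influences many of the new messages. Finally, the Efron--Stein degrees of the new messages form a feasible pair $(p,q)$.

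\subsection{Statement of Lemmata}

In the lower bound, entropies are in nats. Fix $\lambda>0$ such that, for infinitely many $n$, some protocol has error $\epsilon$ and leakage at most $\lambda\ln n$. Fix a small $\gamma>0$. We let $n\to\infty$ along these values with all other parameters fixed. ``Almost all'' means with probability $1-o(1)$. Put $m=n/\ln^5n$.

The first lemma makes the protocol regular. Part (i) is a variant of the substate theorem~\cite{JRS02}, proved with the filter of Datta and Renner~\cite{DR09}. Part (ii) is in the spirit of Aaronson's learning argument~\cite{Aar05} and of the conditioning method of Bottesch, Gavinsky and Klauck~\cite{BGK15}.

\begin{lemma}\label{lem:regular}
There is a constant $c=c(\lambda,\gamma)$ such that, for large $n$, there are a finite-dimensional protocol with error $\epsilon+\gamma$, a set $\Y$ of at least $2^{n/2}$ inputs, and a state $\tau$ with the following properties. Write
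\[
\omega_y=\rho_y\otimes\sigma_y,\qquad \Omega_S=\E_{y\in\Y}\,\omega_y^{\otimes S}.
\]
\begin{enumerate}
\item[(i)] For every $y$, $D(\omega_y\|\tau)\le\lambda\ln n+2$ and $\omega_y\le n^c\tau$.
\item[(ii)] Fix $k,S$ and let $n$ be large. For every test $Q$, independent uniform $y_1,\dots,y_k\in\Y$ satisfy
\[
\bigl|\Tr Q\bigl(\omega_{y_1}^{\otimes S}\otimes\dots\otimes\omega_{y_k}^{\otimes S}-\Omega_S^{\otimes k}\bigr)\bigr|\le 3k/\ln n
\]
except with probability $2ke^{-m}$.
\end{enumerate}
\end{lemma}

From now on we use this protocol, and random inputs are uniform in $\Y$. By a diagonal argument, pass to a subsequence on which
\[
\xi(k,S,\delta)=\lim_n\ \min\bigl\{\Tr T\Omega_S^{\otimes k}: T\text{ a test},\ \Tr T\Omega_{kS}\ge1-\delta\bigr\}
\]
exists for all $k,S$ and rational $\delta\in(0,1)$. Define the error exponent
\[
h(k)=\inf_\delta\ \limsup_{S\to\infty}\frac{-\ln\xi(k,S,\delta)}{kS}.
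\]

\begin{lemma}\label{lem:growth}
For every $k\ge2$, $0\le h(k)\le\lambda\ln k$.
\end{lemma}

We need two tools. The first extracts product states. It is a form of Borell's large deviation estimate for Gaussian chaos, and we adapt the isoperimetric proof given in Ref.~\cite{Led96}.

\begin{lemma}\label{lem:product}
Let $H_1,\dots,H_g$ be finite-dimensional, and let $v\in\bigotimes_{t=1}^gH_t^{\otimes R}$ have norm at most $1$. Let $\|v\|_*$ be the maximum of $|\langle\bigotimes_t\theta_t^{\otimes R}|v\rangle|$ over unit vectors $\theta_t\in H_t$. Let $\Psym$ symmetrize, for each $t$, all copies of $H_t$. Then for every $G\ge1$,
\[
\|\Psym v^{\otimes G}\|^{1/G}\le\|v\|_*+O(G^{-1/2}),
\]
with a constant depending only on $g$ and $R$.
\end{lemma}

The second says that a few messages cannot imprint their input on many registers.

\begin{lemma}\label{lem:cloning}
Fix integers $R\ge1$ and $s>2cR$, and fix $\eta>0$. The following holds for large $n$. Let $\mathcal E$ be any trace non-increasing completely positive map from $(AB)^{\otimes R}$ to $s$ finite-dimensional registers. Let $P_i$ be a projector on register $i$ such that the $i$th marginal of $\mathcal E(\Omega_R)$, compressed to $\ker P_i$, has operator norm at most $\eta$. Then for all but an $e^{-m/4}$ fraction of $y\in\Y$, all unit vectors $w_i\in\ker P_i$ satisfy
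\[
\bra{w_1\otimes\dots\otimes w_s}\,\mathcal E(\omega_y^{\otimes R})\,\ket{w_1\otimes\dots\otimes w_s}\le4^{s+1}\eta .
\]
\end{lemma}

The next lemma is the main step. The registers $A',B'$ purify $A,B$, and $M$ acts trivially on them.

\begin{lemma}\label{lem:influence}
There are a constant $C=C(\lambda,\gamma)$ and arbitrarily large $k$ with the following property. For every sufficiently large $L$ and some $n$, there are functions $\psi_l:[L]^k\to AA'$ and $\varphi_l:[L]^k\to BB'$, for $l\in[k]$, whose values are unit vectors, such that:
\begin{enumerate}
\item[(a)] $\sum_j\sum_{l\ne j}(\Inf_j\psi_l+\Inf_j\varphi_l)\le(\lambda+\gamma)k+2$.
\item[(b)] For every $j$, $\sum_{l\ne j}(\Inf_j\psi_l+\Inf_j\varphi_l)\le C$.
\item[(c)] Choose a pair $l\ne l'$ and points $z,z'$ independently and uniformly. Except with probability $C/k$, the test $M$ rejects $\psi_l(z)\otimes\varphi_{l'}(z)$ with probability at most $\epsilon+2\gamma$, and accepts $\psi_l(z)\otimes\varphi_{l'}(z')$ with probability at most $\epsilon+2\gamma$.
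\item[(d)] For each of these functions $f$, each $j$, each fixing of the other coordinates and each unit vector $w$, we have $\E_j|\langle w|f-\E_jf\rangle|^2\le6/L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:photons}
The conclusion of Lemma~\ref{lem:influence} implies $\mu(\epsilon+5\gamma)\le\lambda+2\gamma$.
\end{lemma}

Letting $\gamma\to0$ and using right-continuity gives $\mu(\epsilon)\le\lambda$. This holds for every $\lambda$ above the limit inferior of $QIL(EQ_n,\epsilon)/\log n$. Together with Lemma~\ref{lem:upper}, it proves Theorem~\ref{thm:main}.

\section{Connection with Experimental Quantum Fingerprinting}\label{sec:exp}

Loss and detector noise can be absorbed into the test $M$. The lower bound therefore also applies to the signals emitted in experiments such as Ref.~\cite{GXY16}. With the classical bounds of Refs.~\cite{AT16,Amb96}, it shows that at fixed error the ratio of optimal classical leakage to optimal quantum leakage is $\Theta(\sqrt n/\log n)$.

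Theorem~\ref{thm:values} indicates where better sources could help. Over ideal links, coherent states are optimal to first order as $\epsilon\to1/2$. As $\epsilon\to0$, Poisson statistics need at least $2\ln2-o(1)\approx1.39$ times the optimal number of photons, while photon number states come within $O(1)$ photons of the optimum.

For the value $\epsilon=0.01$ used in Ref.~\cite{AT16}, we have $5.6<\mu(0.01)\le9$. The lower estimate follows from \eqref{eq:bias} and convexity. The upper one uses four photons from Alice and five from Bob, with error $1/126$.

\section{Conclusion}

At fixed error, minimizing quantum leakage for equality reduces, to leading order, to choosing two photon number distributions. We have not found a closed form for the minimum. A finite size version with the same leading constant is also open, as is the corresponding constant when qubits are counted instead of information.

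\appendix

\section{Proofs for Optical Protocols}

Tests in Definition~\ref{def:mu} may be taken block diagonal, $T=\bigoplus_NT_N$.

\subsection{Value of the Constant (Theorem~\ref{thm:values})}

By Cauchy--Schwarz, the $N$th block of $\rho_=$ is at most $2^N$ times that of $\rho_{\ne}$. The two acceptance probabilities thus differ by at most $1-\E\,2^{-N}$, where $N$ is the total photon number. So feasibility implies
\begin{equation}\label{eq:bias}
2\epsilon\ge\E\,2^{-N}.
\end{equation}
For Poisson distributions the right side is $e^{-(\bar p+\bar q)/2}$, which proves (c). The inequality $2^{-N}\ge1-N/2$ for integers $N\ge0$ gives the lower bound in (b).

Let $p=q$ be Poisson with mean $\nu/2$. Then $w_N(I)$ does not depend on $I$. The projector onto the span of the $e_N$ accepts $\rho_=$ with probability $1$ and $\rho_{\ne}$ with probability $e^{-\nu/2}$. For $\epsilon\ge1/4$, take $e^{-\nu/2}=2\epsilon$, and reject the block $N=0$ with probability $1/(4\epsilon)$. Both errors become $\epsilon$, which completes (b).

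If $p=q$ is the point mass at $a$, the projector onto $e_{2a}$ has errors $0$ and $1/\binom{2a}a=O(\sqrt a\,4^{-a})$. This gives the upper bound in (a).

For the lower bound, let $T$ witness the feasibility of $(p,q)$. Fix $a,b$, and put $N=a+b$, $x=p(a)q(b)$ and $f=T_Ne_N$. Then $\|f-e_N\|^2\le\epsilon$ and $T_N\ge T_N^2\ge\ket f\bra f$. If $\epsilon\le x/4$, the coordinates of $f$ with $|I|=a$ have total squared modulus at least $x/4$. Evaluating $T$ on $\rho_{\ne}$ then gives
\begin{equation}\label{eq:cell}
\epsilon\ge\frac{x^2}{4\binom Na}=\Omega\bigl(x^2\sqrt{N+1}\,2^{-N}\bigr).
\end{equation}
This also holds, trivially, if $\epsilon>x/4$.

For a small absolute constant $c_0$, some $a$ has $p(a)\ge c_02^{(a-\bar p)/4}$. Otherwise
\[
1=\sum_ap(a)(\bar p+1-a)\le c_0\sum_{a<\bar p+1}2^{(a-\bar p)/4}(\bar p+1-a)=O(c_0).
\]
Choose $b$ in the same way, and put $\nu=\bar p+\bar q$ and $t=\nu-N$. Then $1\ge x\ge c_0^22^{-t/4}$, so $t\ge-O(1)$. Since $\nu+1\le(N+1)(1+|t|)$, inequality \eqref{eq:cell} yields
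\[
\epsilon=\Omega\bigl(2^{-\nu}2^{t/2}\sqrt{N+1}\bigr)=\Omega\bigl(2^{-\nu}\sqrt{\nu+1}\bigr).
\]
This first gives $\nu\ge\log\frac1\epsilon-O(1)$. Substituting that under the square root proves (a). \qed

\subsection{Continuity and Upper Bound (Lemma~\ref{lem:upper})}

Point masses show that $\mu$ is finite, and it is clearly non-increasing. Let $\epsilon_i\downarrow\epsilon$, and take $\epsilon_i$-feasible pairs, with their tests, whose total means tend to $\lim_i\mu(\epsilon_i)$. Bounded means make these distributions tight. Along a subsequence they converge in total variation, and each block $T_N$ converges. The limit pair is $\epsilon$-feasible, and Fatou's lemma bounds its total mean by $\lim_i\mu(\epsilon_i)$. So $\mu$ is right-continuous.

Random signs give unit vectors $u_x\in\mathbb R^d$, with $d=O(n\log^2n)$, whose pairwise inner products are at most $1/\log n$ in absolute value. Use the messages of Section~\ref{sec:photons} with an $\epsilon$-feasible pair. Every mixture of Alice's messages has entropy at most $H(p)+\bar p\log d$, and $H(p)$ is finite because $\bar p$ is. The same holds for Bob. The leakage is therefore at most $(\bar p+\bar q+o(1))\log n$.

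On the sector with $a$ and $b$ photons, the referee prepares a uniform superposition of the sets $I\subseteq[a+b]$ of size $a$. He places Alice's photons in the positions $I$ and Bob's in the rest. Done coherently over all sectors, this is an isometry. He then measures $N=a+b$ and discards the photons. The remaining state has entries
\[
\sqrt{w_N(I)w_N(I')}\ \langle u_x|u_y\rangle^{|I\triangle I'|}.
\]
It equals $\rho_=$ if $x=y$, and tends to $\rho_{\ne}$ in trace norm, uniformly over $x\ne y$. The errors are thus at most $\epsilon$ and $\epsilon+o(1)$.

To remove the $o(1)$, also run the Poisson protocol with total mean $\nu$ and the projector test above, and accept only if both tests accept. The first error is unchanged, and the second is multiplied by $e^{-\nu/2}+o(1)$. The added leakage is at most $(\nu+o(1))\log n$, and $\nu>0$ is arbitrary. \qed

\section{Proofs of Lemmata on Regular Protocols}

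We use the following filter~\cite{DR09}. For $P,Q\ge0$, let $F=P^{1/2}(P+Q)^{-1/2}$, with the inverse taken on the support. Then for every state $\rho\le P+Q$,
\begin{equation}\label{eq:filter}
\|F\|\le1,\qquad F(P+Q)F^\dagger=P,\qquad \re\Tr\rho F\ge1-\Tr Q .
\end{equation}
The first two facts are immediate. For the third, $1-(F+F^\dagger)/2\ge0$ and $(P+Q)^{1/2}\ge P^{1/2}$ give
\[
1-\re\Tr\rho F\le\Tr(P+Q)-\Tr P^{1/2}(P+Q)^{1/2}\le\Tr Q .
\]

\subsection{Regularization (Lemma~\ref{lem:regular})}

Project each message onto a large finite-dimensional subspace, sending a flag on failure. This changes the error arbitrarily little and does not increase leakage. Let $\tau_A,\tau_B$ then attain \eqref{eq:radius} for the two senders.

For a large constant $c'$, put $P=n^{c'}\tau_A$, and let $Q$ be the positive part of $\rho_x-P$. The projector onto the support of $Q$ accepts $\rho_x$ with probability at least $\Tr Q$, and $\tau_A$ with probability at most $n^{-c'}$. Data processing gives $\lambda\ln n\ge c'\ln n\,\Tr Q-\ln2$, so $\Tr Q\le(\lambda+1)/c'$.

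Replace $\rho_x$ by its image under the channel $\rho\mapsto F\rho F^\dagger\oplus\Tr[(1-F^\dagger F)\rho]$. By \eqref{eq:filter}, the root fidelity with the old message is at least $1-\Tr Q$. The trace distance is therefore at most $\sqrt{2\Tr Q}$.

Put $\tau_A'=\frac12(\tau_A\oplus1)$. The new message is at most $2n^{c'}\tau_A'$. The channel maps $\tau_A$ to an operator at most $2\tau'_A$. So the new message has relative entropy at most $D(\rho_x\|\tau_A)+\ln2$ with respect to $\tau_A'$. Treat Bob likewise. For large $c'$ the error is at most $\epsilon+\gamma$, and (i) holds with $\tau=\tau'_A\otimes\tau'_B$ and $c=2c'+1$.

For (ii), let $t=\lceil\ln n\rceil$ and start with $\Y=\{0,1\}^n$. Let $\Sigma$ attain \eqref{eq:radius} for the family $\{\omega_y^{\otimes t}\}_{y\in\Y}$. Suppose some test $Q$ has $\Tr Q(\omega_y^{\otimes t}-\Sigma)>1/\ln n$ on at least an $e^{-m}$ fraction of $\Y$. Then replace $\Y$ by that subset, update $\Sigma$, and repeat.

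A prior on the subset, with average state $\bar\omega$, has Holevo information $\E D(\omega_y^{\otimes t}\|\Sigma)-D(\bar\omega\|\Sigma)$. By Pinsker's inequality, each step therefore lowers the capacity by at least $2/\ln^2n$. The initial capacity is $O(\ln^2n)$. The process stops after $O(\ln^4n)$ steps, with $|\Y|\ge2^ne^{-O(n/\ln n)}\ge2^{n/2}$.

At the end, for any given test, the acceptance probabilities on $\omega_y^{\otimes t}$ and $\Sigma$ differ by at most $1/\ln n$, except with probability $2e^{-m}$. For $S\le t$, replace the states $\omega_{y_l}^{\otimes S}$ one at a time by the marginal $\Sigma_S$ of $\Sigma$, conditioning on the inputs not yet replaced. The acceptance probability in (ii) is then within $k/\ln n$ of $\Tr Q\Sigma_S^{\otimes k}$, except with probability $2ke^{-m}$. Its mean is within $2k/\ln n$ of the same number, and (ii) follows. \qed

\subsection{Growth of the Exponent (Lemma~\ref{lem:growth})}

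Since $\xi\le1-\delta$, we have $h(k)\ge0$. Fix $S,\delta$ and $x$ with $\xi(k,S,\delta)<x<1$, and let $T$ be an optimal test in the definition of $\xi$. By Lemma~\ref{lem:regular}(ii), $T$ accepts $\bigotimes_l\omega_{y_l}^{\otimes S}$ with probability at most $x$, except for a $2ke^{-m}$ fraction of tuples.

Take $k$ groups of $Ss$ message pairs, where $s\le m/\ln n$. Apply $T$ to $s$ disjoint batches, each with $S$ pairs from every group, and let $Z$ count the acceptances. On $\Omega_{kSs}$ we have $\E Z\ge(1-\delta)s$. On $\Omega_{Ss}^{\otimes k}$, for large $n$,
\[
\E\,x^{-Z}\le2^s+2ke^{-m}x^{-s}\le3^s .
\]
Data processing and the classical inequality $D(P\|Q)\ge\E_Pf-\ln\E_Qe^f$ give
\begin{equation}\label{eq:scale}
D(\Omega_{kSs}\|\Omega_{Ss}^{\otimes k})\ge s\bigl((1-\delta)\ln(1/x)-\ln3\bigr).
\end{equation}

Let $\chi(t)=H(\Omega_t)/t-\E_yH(\omega_y)$, the Holevo information per copy of $t$ copies. By Lemma~\ref{lem:regular}(i), $0\le\chi(t)\le\lambda\ln n+2$. The left side of \eqref{eq:scale} equals $kSs\,(\chi(Ss)-\chi(kSs))$.

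Divide by $kSs$ and sum over the powers $s$ of $k$ up to $m/\ln n$. There are $(1-o(1))\ln n/\ln k$ terms, and the left side telescopes. As $n\to\infty$ we obtain
\[
(1-\delta)\ln(1/x)-\ln3\le kS\lambda\ln k .
\]
Now let $x\downarrow\xi(k,S,\delta)$, then $S\to\infty$, then $\delta\to0$. \qed

\section{Proofs of the Two Tools}

\subsection{Product States (Lemma~\ref{lem:product})}

Put $d=gR$. Let $x=(x_1,\dots,x_g)$ be a standard complex Gaussian vector in $\bigoplus_tH_t$, and let $f(x)=\langle v|\bigotimes_tx_t^{\otimes R}\rangle$. The operator $\E(\ket{x_t}\bra{x_t})^{\otimes i}$ is $i!$ times the symmetric projector, so
\begin{equation}\label{eq:wick}
\E|f(x)|^{2G}=((RG)!)^g\,\|\Psym v^{\otimes G}\|^2 .
\end{equation}

For a nonempty set $I$ of the $d$ registers, let $v_I(x)$ be the contraction of $v$ with $x$ on $I$. The same formula gives $\E\|v_I(x)\|^2\le d!$. Hence the closed set
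\[
\mathcal A=\Bigl\{a:\sum_I\|v_I(a)\|^2\le2^{d+1}d!\Bigr\}
\]
has Gaussian measure at least $1/2$. By Gaussian isoperimetry~\cite{Led96}, the distance $\Delta$ from $x$ to such a set satisfies $\Pr[\Delta>t]\le e^{-t^2}$. Thus $\E\Delta^{2i}\le i!$.

Write $x=a+u$ with $a\in\mathcal A$ and $\|u\|=\Delta$, and expand $f$ multilinearly. Every term containing $a$ is $O((1+\Delta)^{d-1})$. The remaining term is $f(u)$, and the arithmetic-geometric mean inequality gives
\[
|f(u)|\le\|v\|_*\prod_t\|u_t\|^R\le\|v\|_*\,g^{-d/2}\Delta^d .
\]
Since $g^{-dG}(dG)!\le((RG)!)^g$, it follows that
\[
(\E|f|^{2G})^{1/2G}\le\|v\|_*\,((RG)!)^{g/2G}+O(G^{(d-1)/2}).
\]
Divide by $((RG)!)^{g/2G}\ge(RG/e)^{d/2}$ and use \eqref{eq:wick}. \qed

\subsection{No Cloning (Lemma~\ref{lem:cloning})}

Suppose the conclusion fails on a set $\mathcal B\subseteq\Y$ of density at least $e^{-m/4}$. For $y\in\mathcal B$ choose a violating tuple $w(y)=(w_1,\dots,w_s)\in\bigoplus_i\ker P_i$. Put $t=m/(4s)$, and let $g\in\bigoplus_i\ker P_i$ maximize
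\[
\ln\E_{y\in\mathcal B}\,e^{t\re\langle g|w(y)\rangle}-t\|g\|^2/2 .
\]
Let $\nu$ be the distribution on $\mathcal B$ proportional to $e^{t\re\langle g|w(y)\rangle}$. Stationarity gives $g=\E_\nu w$, so $\|g_i\|\le1$. Hence $\nu$ is at most $e^{2ts+m/4}=e^{3m/4}$ times the uniform distribution on $\Y$. Comparing $g$ with $g+u$ gives
\[
\E_\nu\,e^{t\re\langle u|w-g\rangle}\le e^{t\|u\|^2/2}\qquad\text{for all }u.
\]

Put $d_i=w_i-g_i$, so that $\|d_i\|\le2$, and let $d=\bigotimes_id_i$. Let $d'$ be an independent copy under $\nu$. The subgaussian bound above gives $\E|\langle d_i|d_i'\rangle|^{2s}=O(m^{-s})$. By H\"older's inequality,
\[
\bigl\|\E_\nu\ket d\bra d\bigr\|^2\le\E|\langle d|d'\rangle|^2=O(m^{-s}).
\]
Define the seminorm $\|u\|_y^2=\bra u\mathcal E(\omega_y^{\otimes R})\ket u$. Since $\mathcal E(\omega_y^{\otimes R})\le n^{cR}\mathcal E(\tau^{\otimes R})$ and $s>2cR$,
\[
\E_\nu\|d\|_y^2=O(n^{cR}m^{-s/2})=o(1).
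\]

Next apply Lemma~\ref{lem:regular}(ii) to the fixed vectors $g_i$. Outside a set of $\nu$-measure at most $2se^{-m/4}$, the $i$th marginal of $\mathcal E(\omega_y^{\otimes R})$ has expectation at most $2\eta$ in $g_i$, for every $i$. For such $y$, the $i$th term of
\[
\bigotimes_iw_i-d=\sum_{i=1}^sd_1\otimes\dots\otimes d_{i-1}\otimes g_i\otimes w_{i+1}\otimes\dots\otimes w_s
\]
has seminorm at most $2^{i-1}\sqrt{2\eta}$. So some $y\in\mathcal B$ has $\|\bigotimes_iw_i\|_y\le2^s\sqrt{2\eta}+o(1)$, contradicting the choice of $w(y)$. All estimates are uniform in $\mathcal E$ and the $P_i$. \qed

\section{Proofs of Lemmata Relating Leakage and Photon Number}

\subsection{Link Between Leakage and Influence (Lemma~\ref{lem:influence})}

Put $\Lambda=\lambda+\gamma$. Parameters are chosen in the order $k,\delta,S,G,\eta,L,n$.

There are arbitrarily large $k\ge3$ with $h(k)-h(k-1)<\Lambda/(k-1)$. Otherwise $h(k)\ge\Lambda\ln k-O(1)$, contradicting Lemma~\ref{lem:growth}. Fix such a $k$. Choose a rational $\delta>0$ so small that $\kappa=30k\sqrt\delta\le1/2$ and
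\begin{equation}\label{eq:slack}
\frac{h(k)+\delta}{1-\kappa}-h(k-1)+2\delta<\frac\Lambda{k-1}.
\end{equation}
Put $R=(k-1)S$ and $K=e^{R(h(k-1)-2\delta)}$. By the definition of $h(k-1)$, there are arbitrarily large $S$ with $K\xi(k-1,S,\delta)<\delta$. Fix a sufficiently large one.

\paragraph{Step 1: Filters that omit one input.}
Let $T$ be an optimal test for $\xi(k-1,S,\delta)$. Apply \eqref{eq:filter} with $P=\Omega_R$ and $Q=KT^{1/2}\Omega_S^{\otimes(k-1)}T^{1/2}$. For large $n$ we have $\Tr Q\le\delta$. The contraction $X=FT^{1/2}$ satisfies
\begin{equation}\label{eq:gate}
K\,X\Omega_S^{\otimes(k-1)}X^\dagger\le\Omega_R,\qquad
\|\Omega_R^{1/2}(1-X)\|_2\le\sqrt\delta+\sqrt{2\delta}\le3\sqrt\delta .
\end{equation}
The second bound uses $1-X=(1-T^{1/2})+(1-F)T^{1/2}$.

Take $k$ groups of $R$ message pairs. For each $j\in[k]$, let $X_j$ be a copy of $X$ acting on $S$ pairs from each group $l\ne j$, with different $X_j$ using disjoint pairs. Then $W=\bigotimes_jX_j$ acts on all $kR$ pairs. Writing $1-W=\sum_j(1-X_j)\prod_{i>j}X_i$ gives
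\begin{equation}\label{eq:W}
\|\Omega_{kR}^{1/2}(1-W)\|_2\le\kappa/10 .
\end{equation}

Fix purifications $\ket{\rho_y}\in AA'$ and $\ket{\sigma_y}\in BB'$. For $\by=(y_1,\dots,y_k)$ put
\[
\ket\by=\bigotimes_{l=1}^k\ket{\rho_{y_l}}^{\otimes R}\ket{\sigma_{y_l}}^{\otimes R},\qquad v=W\ket\by .
\]
There are $2k$ types of purified register, one for each sender and group, and $R$ registers of each type.

\paragraph{Step 2: A common product state.}
We claim that, for almost all $\by$,
\begin{equation}\label{eq:star}
\|v\|_*^2\ge\frac1{100}\exp\Bigl(-kR\,\frac{h(k)+\delta}{1-\kappa}\Bigr).
\end{equation}

Let $Y_b$ be the coefficient of $t^b$ in $(W+t(1-W))^{\otimes G}$, and put $Y=\sum_{b\le\kappa G}Y_b$. Then $\sum_bY_b=1$ and $\|Y\|\le3^G$. By \eqref{eq:W} and Lemma~\ref{lem:regular}(ii), almost all $y$ have $\|(\omega_y^{\otimes kR})^{1/2}(1-W)\|_2\le\kappa/5$. For such $y$ and complex $t$ with $|t|=2$,
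\[
\|(\omega_y^{\otimes kR})^{1/2}(W+t(1-W))\|_2\le1+3\kappa/5 .
\]
Cauchy's coefficient estimate now gives
\[
\|(\omega_y^{\otimes kRG})^{1/2}(1-Y)\|_2\le2\bigl(2^{-\kappa}e^{3\kappa/5}\bigr)^G,
\]
which tends to $0$ with $G$ because $\ln2>3/5$.

Let $\bar Y$ be the average of $\pi Y\pi^{-1}$ over permutations $\pi$ of registers within each type. These permutations preserve $\Omega_{kRG}$. By the definition of $h(k)$, there is a rational $\delta_1>0$ such that
\[
\xi(k,RG,\delta_1)\ge e^{-kRG(h(k)+\delta)}\qquad\text{for all large }G.
\]
Put $\theta=\sqrt{\delta_1}/2$. For large $G$, and then large $n$, the preceding estimates give $\|\Omega_{kRG}^{1/2}(1-\bar Y)\|_2\le\theta$.

Let $P$ be the spectral projector of $\bar Y^\dagger\bar Y$ for $[0,\theta^2]$. From $P=(1-\bar Y)P+\bar YP$ we get $\|\Omega_{kRG}^{1/2}P\|_2\le2\theta$. So the test $1-P$ accepts $\Omega_{kRG}$ with probability at least $1-\delta_1$. It also satisfies $1-P\le\bar Y^\dagger\bar Y/\theta^2$. The definition of $\xi$ and Lemma~\ref{lem:regular}(ii) therefore give, for almost all $\by$,
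\begin{equation}\label{eq:low}
\|\bar Y\ket\by^{\otimes G}\|^2\ge\tfrac12\theta^2e^{-kRG(h(k)+\delta)} .
\end{equation}

For an upper bound, note that $\ket\by^{\otimes G}$ is invariant under the permutations. Hence $\bar Y\ket\by^{\otimes G}=\Psym Y\ket\by^{\otimes G}$. The vector $Y_b\ket\by^{\otimes G}$ is a sum of $\binom Gb$ tensor products, each with $G-b$ factors $v$ and $b$ factors of norm at most $2$. Symmetrizing only the factors $v$ gives an upper bound on the norm after full symmetrization. By Lemma~\ref{lem:product},
\[
\|\bar Y\ket\by^{\otimes G}\|\le3^Gu^{(1-\kappa)G},\qquad u=\min\{1,\|v\|_*+O(G^{-1/2})\}.
\]
Compare this with \eqref{eq:low} and take $G$th roots. Since $9^{1/(1-\kappa)}\le81$, a sufficiently large $G$ proves \eqref{eq:star}.

Let $v_j$ be $\sqrt{K/2}\,X_j$ applied to its part of $\ket\by$. This vector does not depend on $y_j$. By \eqref{eq:gate}, the average over $\by$ of its reduced operator on the message registers is at most $\Omega_R/2$. By Lemma~\ref{lem:regular}(ii), $\|v_j\|\le1$ for almost all $\by$.

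Choose unit vectors $\psi_l(\by),\varphi_l(\by)$ attaining $\|v\|_*$, and put $\Theta_j=\bigotimes_{l\ne j}\psi_l^{\otimes S}\otimes\varphi_l^{\otimes S}$. By \eqref{eq:slack} and \eqref{eq:star}, and because $S$ is large, almost all $\by$ satisfy
\begin{equation}\label{eq:overlap}
\prod_{j=1}^k|\langle\Theta_j|v_j\rangle|^2=(K/2)^k\|v\|_*^2\ge e^{-\Lambda kS}.
\end{equation}

\paragraph{Step 3: Dependence on one input.}
In this step, implied constants may depend on $k,\delta,S$, but not on $\eta$ or $n$.

Fix $l\ne j$. For each of Alice's $R$ registers in group $l$, take the reduced operator of the vector $v_i$ containing that register. Sum these operators and average over $y_j$. The result has trace at most $RK$ and does not depend on $y_j$. Let $P_{lj}$ project onto its eigenvalues above $\eta$, so that $P_{lj}$ has rank at most $RK/\eta$. Define $P'_{lj}$ in the same way for Bob, and put
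\[
D_j=\sum_{l\ne j}\bigl(\|(1-P_{lj})\psi_l\|^2+\|(1-P'_{lj})\varphi_l\|^2\bigr).
\]

Since $v_j$ does not depend on $y_j$, each of its one-register marginals has norm at most $\eta$ when compressed to the kernel of the corresponding projector. Apply these projectors to the factors of $\Theta_j$, one at a time. Each application changes the inner product with $v_j$ by at most $\sqrt\eta$. The final vector has squared norm at most $e^{-SD_j}$. Thus \eqref{eq:overlap} gives $e^{-\Lambda kS}\le e^{-S\sum_jD_j}+O(\sqrt\eta)$. For small $\eta$,
\begin{equation}\label{eq:total}
\sum_jD_j\le\Lambda k+1 .
\end{equation}

To bound a single $D_j$, let $s=\lfloor2cR\rfloor+1$. On each of Alice's registers in a group $l\ne j$, measure the projector onto the span of $(1-P_{lj})\psi_l$. Do the same for Bob, and let $Z$ count the positive outcomes. On $\bigotimes_i\Theta_i$ the outcomes are independent and $\E Z=RD_j$, so
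\[
\Pr[Z<s]\le2^s\,\E\,2^{-Z}\le2^se^{-RD_j/2}.
\]

Now fix the inputs other than $y_j$, and any $s$ of the measured registers. Let $\mathcal E$ take the $R$ message pairs of group $j$, adjoin the purified messages of the other groups, apply $W$, and keep only these $s$ registers. Lemma~\ref{lem:cloning} applies with the projectors above and with $2\eta/K$ in place of $\eta$. Sum over the choices of registers. For almost all $\by$, the component of $\bigotimes_iv_i$ with $Z\ge s$ then has squared norm $O(\eta)$.

Splitting the inner product in \eqref{eq:overlap} according to whether $Z<s$ gives $e^{-\Lambda kS}\le2^se^{-RD_j/2}+O(\sqrt\eta)$. Since $kS\le2R$, for small $\eta$ we obtain
\begin{equation}\label{eq:single}
D_j\le4(c+\Lambda+1).
\end{equation}
This bound does not depend on $k$.

\paragraph{Step 4: Error probabilities.}
Let $\by'$ be an independent tuple. Call $(l,l')$ \emph{bad} if $M$ accepts $\psi_l(\by)\otimes\varphi_{l'}(\by')$ with probability above $\epsilon+2\gamma$. By \eqref{eq:overlap}, there are $j,j'$ for which
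\[
\Theta=\Theta_j(\by)\otimes\Theta_{j'}(\by'),\qquad V=v_j(\by)\otimes v_{j'}(\by')
\]
satisfy $|\langle\Theta|V\rangle|\ge e^{-\Lambda S}$.

Consider a matching of $t$ pairs $(l,l')$ with $l\ne j$ and $l'\ne j'$. For each pair, apply $M$ to the $S$ corresponding pairs of registers, taking Alice's from the first tensor factor and Bob's from the second. Let $Q$ test whether more than $(\epsilon+3\gamma/2)tS$ applications accept.

By Hoeffding's inequality, $Q$ accepts $\Omega_R\otimes\Omega_R$ with probability at most $e^{-\gamma^2tS/2}+1/|\Y|$. The average reduced operator of $V$ is at most $\Omega_R\otimes\Omega_R/4$. So by Lemma~\ref{lem:regular}(ii), almost all $(\by,\by')$ satisfy $\bra VQ\ket V\le e^{-\gamma^2tS/2}$, simultaneously for all $j,j'$ and all matchings.

If every pair in the matching is bad, Hoeffding's inequality also gives $\bra\Theta(1-Q)\ket\Theta\le e^{-\gamma^2tS/2}$. By Cauchy--Schwarz, $e^{-\Lambda S}\le2e^{-\gamma^2tS/4}$, so $t\le t_0:=4(\Lambda+1)/\gamma^2$. The set $[k]^2$ is a union of $k$ matchings. Counting also the pairs with $l=j$ or $l'=j'$, at most $(t_0+2)k$ pairs are bad.

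For equal tuples, repeat the argument with $\Theta=\Theta_j(\by)$, $V=v_j(\by)$ and $\Omega_R$, counting rejections. It shows that, for almost all $\by$, at most $(t_0+2)k$ pairs $(l,l')$ have $\psi_l(\by)\otimes\varphi_{l'}(\by)$ rejected with probability above $\epsilon+2\gamma$.

\paragraph{Step 5: Restriction to a grid.}
The product Ramsey theorem~\cite[Section~5.1]{GRS90} states the following. Given $L$, positive integers $a_1,\dots,a_k$ and a number of colours, there is $L_0$ such that every colouring of $\prod_i\binom{[L_0]}{a_i}$ is constant on $\prod_i\binom{J_i}{a_i}$ for some $L$-element sets $J_i$.

For a large constant $L_0$, sample $L_0$ independent inputs for each group. For large $n$ there is an outcome in which Steps 2--4 hold for all tuples of the resulting grid, and for all pairs of tuples whose indices differ in every coordinate.

Consider two grid points that differ only in coordinate $j$. Colour this pair by the real parts of the inner products between the two values of each of our $2k$ functions, to precision $1/L$. Apply the theorem for each $j$ in turn, with $a_j=2$ and the other $a_i=1$. We obtain a subgrid, which we identify with $[L]^k$.

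Along any axis-parallel line, the real Gram matrix of any of our functions $f$ now has diagonal entries $1$ and off-diagonal entries within $1/L$ of a common value in $[-1,1]$. After subtracting the mean from $f$, this matrix has norm at most $3$. Hence $\E_j(\re\langle w|f-\E_jf\rangle)^2\le3/L$ for unit $w$. Applying this to $w$ and $iw$ proves (d).

Since $P_{lj}$ does not depend on $z_j$, part (d) gives
\[
\Inf_j\psi_l\le\E\|(1-P_{lj})\psi_l\|^2+\frac{6RK}{\eta L},
\]
and likewise for $\varphi_l$. For large $L$, parts (a) and (b) follow from \eqref{eq:total} and \eqref{eq:single}. Two random grid points share a coordinate with probability at most $k/L$, so Step 4 gives (c). The constants in (b) and (c) depend only on $\lambda$ and $\gamma$. \qed

\subsection{Link Between Influence and Photon Number (Lemma~\ref{lem:photons})}

\paragraph{Step 1: Choice of two functions.}
For a uniformly random pair $l\ne l'$, put $J=[k]\setminus\{l,l'\}$ and
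\[
\alpha=\sum_{j\in J}(\Inf_j\psi_l+\Inf_j\varphi_{l'}),\qquad
\zeta=\Inf_{l'}\psi_l+\Inf_l\varphi_{l'}+\sum_{j\in J}\Inf_j\psi_l\,\Inf_j\varphi_{l'} .
\]
By (a), $\E\alpha\le\lambda+\gamma+2/k$. By (b), $\E\zeta\le(C+C^2)/(k-1)$.

For large $k$, Markov's inequality gives $\alpha\le\lambda+2\gamma$ with probability bounded away from zero. With probability $1-O(1/k)$, both $\zeta$ and the exceptional probability in (c), conditioned on $(l,l')$, are at most $\gamma^2$. Fix a large $k$. For each large $L$ choose a pair with all three properties, and write $\psi=\psi_l$, $\varphi=\varphi_{l'}$. The average errors of $M$ on $\psi(z)\otimes\varphi(z)$ and on $\psi(z)\otimes\varphi(z')$ are then at most $\epsilon'=\epsilon+2\gamma+\gamma^2$. Below, $o(1)$ refers to $L\to\infty$, and implied constants depend only on $k$.

\paragraph{Step 2: The photon distributions.}
For $U\subseteq J$ define
\[
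\psi^U=\E_{l'}\prod_{j\in U}(1-\E_j)\prod_{j\in J\setminus U}\E_j\ \psi,\qquad \psi^*=(1-\E_{l'})\psi .
\]
Define $\varphi^U,\varphi^*$ in the same way, with $\E_l$ in place of $\E_{l'}$. The components of each function sum to that function and have pointwise norm at most $2^k$. The function $\psi^U$ depends only on the coordinates in $U\cup\{l\}$, and $\varphi^V$ only on those in $V\cup\{l'\}$. They are therefore independent when $U\cap V=\emptyset$.

Given two distinct components of $\psi$, there is a coordinate $j$ on which one does not depend, while the other contains the factor $1-\E_j$. The latter is a signed average, of total weight at most $2^k$, of functions $\psi-\E_j\psi$ with the other coordinates fixed. By (d), the pointwise inner product of the two components has expected absolute value $O(L^{-1/2})$. The same holds for $\varphi$. We refer to this as \emph{near orthogonality}.

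Put $P(U)=\E\|\psi^U\|^2$ and $Q(V)=\E\|\varphi^V\|^2$. For $a\ge1$ let $p(a)=\sum_{|U|=a}P(U)$, and give the remaining mass to $p(0)$, so that $p(0)\ge P(\emptyset)$. Define $q$ from $Q$ in the same way. Since $\sum_{U\ni j}P(U)\le\Inf_j\psi$, and likewise for $Q$,
\[
\bar p+\bar q\le\alpha\le\lambda+2\gamma .
\]

Let $\Xi=\sum_{U\cap V=\emptyset}\psi^U\otimes\varphi^V$. Near orthogonality, independence and a union bound give
\begin{equation}\label{eq:disjoint}
\E\|\psi\otimes\varphi-\Xi\|^2=1-\sum_{U\cap V=\emptyset}P(U)Q(V)+o(1)\le\zeta+o(1).
\end{equation}

\paragraph{Step 3: The test.}
For $N\le|J|$ and $I\subseteq[N]$ define
\[
g_{N,I}=\frac1{\sqrt{N!}}\bigoplus_\iota\psi^{\iota(I)}\otimes\varphi^{\iota([N]\setminus I)},
\]
where $\iota$ ranges over the injections $[N]\to J$ and each summand lies in $L^2([L]^k;AA'BB')$. Counting injections gives $\|g_{N,I}\|^2\le w_N(I)$. Near orthogonality gives $\langle g_{N,I}|g_{N,I'}\rangle=O(L^{-1/2})$ for $I\ne I'$.

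Define a linear map by $B_N\ket I=g_{N,I}/\sqrt{w_N(I)}$ if $w_N(I)\ge L^{-1/4}$, and $B_N\ket I=0$ otherwise. Its columns have norm at most $1$ and pairwise inner products $O(L^{-1/4})$. Hence $\|B_N\|\le1+o(1)$. With $M$ acting pointwise on each summand, put
\[
T_N=\frac{B_N^\dagger MB_N}{\max\{1,\|B_N\|^2\}},
\]
and put $T_N=0$ for $N>|J|$. Then $T=\bigoplus_NT_N$ is a test.

For $Z\subseteq J$ let $\Xi_Z=\sum_{U\subseteq Z}\psi^U\otimes\varphi^{Z\setminus U}$. The omitted vectors $g_{N,I}$ have norm $o(1)$, so
\[
B_Ne_N=\frac1{\sqrt{N!}}\bigoplus_\iota\Xi_{\iota([N])}+o(1).
\]
The function $\Xi_Z$ has mean zero in each coordinate of $Z$ and does not depend on the coordinates in $J\setminus Z$. Thus $\E\bra{\Xi_Z}M\ket{\Xi_{Z'}}=0$ for $Z\ne Z'$. By \eqref{eq:disjoint} and $\zeta\le\gamma^2$,
\[
\Tr T\rho_==\sum_Z\E\bra{\Xi_Z}M\ket{\Xi_Z}+o(1)=\E\bra\Xi M\ket\Xi+o(1)\ge1-\epsilon'-2\gamma-o(1).
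\]

In the other direction, $\sum_U\E\ket{\psi^U}\bra{\psi^U}\le\E\ket\psi\bra\psi$, because cross terms between components average to zero. The same holds for $\varphi$. Each disjoint pair $(U,V)$ with $|U|+|V|=N$ arises from exactly $N!$ choices of $(I,\iota)$. By independence,
\begin{align*}
\Tr T\rho_{\ne}
&\le\sum_{U\cap V=\emptyset}\Tr M\bigl(\E\ket{\psi^U}\bra{\psi^U}\otimes\E\ket{\varphi^V}\bra{\varphi^V}\bigr)\\
&\le\Tr M\bigl(\E\ket\psi\bra\psi\otimes\E\ket\varphi\bra\varphi\bigr)\le\epsilon' .
\end{align*}
For large $L$, the pair $(p,q)$ is therefore $(\epsilon+5\gamma)$-feasible. \qed

\end{document}
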